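# LEAST SQUARES ESTIMATION OF INFORMATION DIMENSION FROM ONE ORBIT: HYPERBOLICITY IN PLACE OF MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Grassberger–Procaccia correlation sum is an arithmetic mean of neighbor frequencies along an orbit. When the geometric mean is used instead, the least squares slope converges almost surely to the information dimension. This is proved for every $C^{1+\beta}$ diffeomorphism of a compact manifold and every ergodic measure without zero Lyapunov exponents. No mixing is assumed, and the admissible radii are determined exactly. For the same measures, the Poincaré recurrence rate equals the dimension. For $C^2$ diffeomorphisms with $c\ge1$ zero exponents, the dimension, when it exists, can be estimated asymptotically to within $c/2$, and in the worst case no estimator does better. For $C^2$ vector fields whose only zero exponent is that of the flow direction, consistency holds for almost every sampling step, provided the dimension exists.

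*Key words and phrases.* Information dimension, correlation sum, least squares, hyperbolic measure, Poincaré recurrence, weak Bernoulli.

## 1. Introduction

Let $(\Omega,\mathscr F,\mu,T)$ be an ergodic dynamical system, observed through a bounded measurable function $X:\Omega\to\mathbb R^d$. Write $X_j=X\circ T^j$, and let $\pi$ be the law of $X$. Let $B_r(x)$ be the closed ball in the max norm. The *correlation dimension* $\nu$ and the *information dimension* $\sigma$ are given by

$$\nu=\lim_{r\to0}\frac{\log\int\pi(B_r(x))\,d\pi(x)}{\log r},\qquad \sigma=\lim_{r\to0}\frac{\log\pi(B_r(x))}{\log r}.\tag{1}$$

The second is said to exist when the limit exists and is constant for $\pi$-almost every $x$. It is then also the Hausdorff dimension of $\pi$ [28].

The usual estimators are built from the neighbor frequencies

$$p_{n,i}(r)=\frac1n\,\#\{0\le j<n:\ |X_j-X_i|\le r\},\qquad 0\le i<n.$$

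Their arithmetic mean is the correlation sum of Grassberger and Procaccia [10]. Their geometric mean,

$$G_n(r)=\Big(\prod_{i=0}^{n-1}p_{n,i}(r)\Big)^{1/n},\tag{2}$$

is the corresponding statistic for $\sigma$ [18]. In either case, a line is fitted to a log–log plot.

To remove the bias of the slope, the radii must shrink as $n$ grows [7]. The ergodic theorem does not say how fast they may do so. Serinko [24] gave an answer for $\nu$. He assumed a weak Bernoulli generator with polynomial mixing and approximation rates, and obtained convergence in measure for radii no smaller than $n^{-1/(2\nu+\varepsilon)}$. Later work on such statistics also relies on independence or quantitative mixing; see [2, 6, 12]. These hypotheses are rarely known for the systems to which the method is applied.

The situation is similar for the first return time of an orbit to a small ball about its initial point. Its growth exponent is at most the dimension [4, 5]. Equality was proved by Barreira and Saussol [4] for Gibbs measures on hyperbolic sets, and by Saussol [22] and Rousseau and Saussol [20] under superpolynomial decay of correlations. Śpiewak [27] recently used this decay to analyze the false nearest neighbors algorithm, and asked how far it is needed.

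For entropy, in contrast, Ornstein and Weiss [16, 17] showed that ergodicity suffices. Their theorems carry over to dimension when balls are comparable to cylinder sets, as for interval maps [23]. With several exponents of the same sign, or with a noninjective measurement, a ball generally consists of exponentially many cylinders, and that comparison is lost.

It is shown here that mixing is unnecessary. Suppose that $T$ is a $C^{1+\beta}$ map, that $\mu$ is compactly supported, ergodic and *hyperbolic* (it has no zero Lyapunov exponent), and that $X$ is Hölder continuous. Then, almost surely,

$$\#\{0\le j<n:\ |X_j-X_0|\le r\}=r^{o(1)}\big(1+n\,\pi(B_r(X_0))\big)\tag{3}$$

as $r\to0$, uniformly over all $n\ge1$ (Theorems 1 and 3). Up to the factor $r^{o(1)}$, this is the count that an independent sample would give. Whenever $\sigma$ exists, it follows that

$$\frac{\log G_n(r)}{\log r}-\min\Big\{\sigma,\ \frac{\log n}{\log(1/r)}\Big\}\to0\quad\text{a.s.}\tag{4}$$

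as $n\to\infty$ and $r\to0$ along any path (Theorem 2). This determines exactly when the least squares slope on Cutler's radii is consistent (Corollary 1). If $T$ is a diffeomorphism of a compact manifold and the state is observed, $\sigma$ always exists [3]. The recurrence exponent then equals $\sigma$ as well (Corollary 2).

Zero exponents are a real obstruction. For a $C^2$ diffeomorphism, each one can hide at most one unit of dimension (Theorems 2 and 3), and no estimator avoids this uncertainty (Theorem 5). The zero exponent along a flow, however, is harmless for almost every sampling step (Theorem 4).

The quantity estimated is $\sigma$. It equals $\nu$ in both examples of [24], but in general $\nu\le\sigma$, and nothing is claimed about $\nu$ when they differ. No rate of convergence is claimed.

The proof replaces the weak Bernoulli property by a consequence of ergodicity: a typical word of length $k$ is independent of the future up to a factor $2^{o(k)}$. Kontoyiannis [13] used this fact for the recurrence of words. Hyperbolicity makes a word of length $O(\log(1/r))$ determine the position to within $r$, so the factor becomes $r^{o(1)}$. It matters that the ball in (3) is centered on the orbit itself. The analogous law for the word of an independent point holds for weak Bernoulli processes, but not for all ergodic ones [25].

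Section 2 collects the facts that are quoted. Section 3 gives the assumptions and the basic estimates. The theorems are proved in Section 4 and illustrated in Section 5.

## 2. Background from ergodic theory

### 2.1. Partitions and information

Throughout, $T$ is an invertible ergodic transformation of a Lebesgue space. An endomorphism is replaced by its natural extension. Logarithms are to base 2, and $C$ denotes constants that may change from line to line.

Countable partitions are identified with discrete random variables. The partition $\alpha_a^b=\bigvee_{i=a}^bT^{-i}\alpha$ records the *name* of a point on $[a,b]$. For a discrete variable $V$ and a $\sigma$-field $\mathscr H$, the *information* $I(V\mid\mathscr H)$ is $-\log\mu(V=v\mid\mathscr H)$, evaluated at $v=V$. Its mean is the conditional entropy $H(V\mid\mathscr H)$. The chain rule is

$$I(V,W\mid\mathscr H)=I(W\mid\mathscr H)+I(V\mid W,\mathscr H).$$

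For a $\sigma$-field $\mathscr G$, $H(\mathscr G\mid\mathscr H)$ is the supremum of $H(\gamma\mid\mathscr H)$ over finite $\mathscr G$-measurable partitions $\gamma$. The entropy of $T$ is denoted by $h$.

For random sequences, $a_\ell\preceq b_\ell$ means that $\limsup_\ell(a_\ell-b_\ell)/\ell\le0$ almost surely. The first lemma is standard; see [1].

**LEMMA 1.** *Let $q_\ell$ be an $\mathscr H_\ell$-measurable random subprobability on the values of $V_\ell$. Then, almost surely, for all large $\ell$,*

$$I(V_\ell\mid\mathscr H_\ell)\le-\log q_\ell(V_\ell)+2\log\ell.$$

*In particular:*

(a) *If $\mathscr H_\ell'\subset\mathscr H_\ell$, then $I(V_\ell\mid\mathscr H_\ell)\preceq I(V_\ell\mid\mathscr H_\ell')$.*

(b) *If, almost surely for large $\ell$, $V_\ell$ belongs to an $\mathscr H_\ell$-measurable list of at most $M_\ell$ values, then $I(V_\ell\mid\mathscr H_\ell)\preceq\log M_\ell$.*

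PROOF. The variable $q_\ell(V_\ell)2^{I(V_\ell\mid\mathscr H_\ell)}$ has mean at most 1. By Markov's inequality and the Borel–Cantelli lemma, it is eventually at most $\ell^2$. For (a), take $q_\ell$ to be the conditional law given $\mathscr H'_\ell$. For (b), give mass $1/M_\ell$ to each entry of the list. □

### 2.2. Cubes and balls

From now on, $V_\ell$ is the half-open dyadic cube of side $2^{-\ell}$ that contains $X_0$, and

$$p_\ell=\pi(V_\ell)=2^{-I(V_\ell)}.$$

Since $X$ is bounded, Lemma 1(b) gives $I(V_\ell)\preceq d\ell$.

**LEMMA 2.** *For every $a>0$, almost surely,*

$$\log\pi(B_{a2^{-\ell}}(X_0))=\log p_\ell+o(\ell).$$

PROOF. Suppose first that $a\ge1$. The ball contains $V_\ell$, which gives one inequality. Let $Q^*$ be the closed $a2^{-\ell}$-neighborhood of a cube $Q$. These sets have bounded overlap, so Lemma 1 applies to $q_\ell(Q)=\pi(Q^*)/C$. This gives the other inequality. In particular, $\log p_{\ell+1}=\log p_\ell+o(\ell)$, and the case $a<1$ follows. □

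Thus $\sigma\le d$, and the choice of norm will not matter.

### 2.3. Smooth systems

A *smooth system* consists of a $C^{1+\beta}$ map $f$ from an open subset of $\mathbb R^D$ into $\mathbb R^D$, with $0<\beta\le1$, and an ergodic invariant probability with compact support $\Lambda$ in that set. Here $\Omega$ is the space of two-sided orbits $\omega=(\omega_j)$ in $\Lambda$, and $T$ is the shift. Critical points are allowed.

Compact manifolds are taken to be smoothly embedded in $\mathbb R^D$. A diffeomorphism of such a manifold gives a smooth system after composition with the nearest point projection. This adds only exponents equal to $-\infty$.

The multiplicative ergodic theorem is used in the following tempered form. For noninvertible derivatives, see [8, 9].

**PROPOSITION 1.** *Let a smooth system have $c$ zero exponents, counted with multiplicity. On an invariant set of full measure there are measurable complementary projections $P^-_\omega,P^0_\omega,P^+_\omega$ that commute with the derivative cocycle $\Phi^n_\omega=Df^n(\omega_0)$. The rank of $P^0$ is $c$, and the cocycle is invertible on the ranges of $P^0$ and $P^+$. There are $\chi>0$ and a measurable $K\ge1$ such that $K\circ T^{\pm1}\le2K$ and, for $n\ge0$,*

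$$\|\Phi^n_\omega P^-_\omega\|,\ \|\Phi^{-n}_\omega P^+_\omega\|\le K(\omega)e^{-\chi n},\qquad\|\Phi^{\pm n}_\omega P^0_\omega\|\le K(\omega)e^{\chi n/4}.\tag{5}$$

The next result is needed only when $c>0$.

**PROPOSITION 2** (Ledrappier and Young [14]). *Let $\mu$ be ergodic for a $C^2$ diffeomorphism $f$ of a compact manifold. There is a measurable partition $\xi$ such that $f\xi$ refines $\xi$, $\bigvee_{k\ge0}f^k\xi$ is the partition into points, and $H(\xi\mid f^{-1}\xi)=h$. For almost every $x$, every $y$ in the atom of $x$ satisfies $\limsup_jj^{-1}\log|f^jx-f^jy|<0$.*

This is Lemma 3.1.1 and Corollary 5.3 of [14], applied to $f^{-1}$. If the diffeomorphism has no negative exponent, then $h=0$ by Ruelle's inequality, and the partition into points serves.

## 3. Preliminary results

The first assumption asks for a "future" that has full entropy and predicts later measurements.

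**ASSUMPTION 1.** The entropy $h$ is finite, and there is a $\sigma$-field $\mathscr G$ such that, with $\mathscr G_k=T^{-k}\mathscr G$:

(i) $\mathscr G_1\subset\mathscr G_0$, and $\mathscr G_{-k}$ increases to $\mathscr F$ as $k\to\infty$;

(ii) $H(\mathscr G_0\mid\mathscr G_1)=h$;

(iii) there are $\mathscr G$-measurable $Z_j$ with $\limsup_{j\to\infty}j^{-1}\log|X_j-Z_j|<0$ almost surely.

Parts (i) and (ii) hold for $\mathscr G=\alpha_0^\infty$ whenever $\alpha$ is a generator of finite entropy.

The second assumption involves a constant $c\ge0$. It says that a name of length $O(\ell)$ leaves at most $c$ dimensions of the position undetermined.

**ASSUMPTION 2.** For every $\delta>0$ there are a countable partition $\alpha$ of finite entropy and an integer $A\ge1$ such that

$$I(V_\ell\mid\alpha_{-A\ell}^{A\ell})\preceq(c+\delta)\ell.\tag{6}$$

**LEMMA 3.** *If (6) holds and $H(\alpha\mid\gamma)\le\delta/A$, then $I(V_\ell\mid\gamma_{-A\ell}^{A\ell})\preceq(c+3\delta)\ell$. In particular, the partition in Assumption 2 may be taken finite.*

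PROOF. Put $k=A\ell$. The chain rule and Lemma 1(a) give

$$I(V_\ell\mid\gamma_{-k}^k)\preceq I(\alpha_{-k}^k\mid\gamma_{-k}^k)+I(V_\ell\mid\alpha_{-k}^k).$$

Apply Lemma 1 to the product of the conditional laws of $T^{-i}\alpha$ given $T^{-i}\gamma$. The first term on the right is then $\preceq\sum_{|i|\le k}I(\alpha\mid\gamma)\circ T^i$. By the ergodic theorem, this sum is $\preceq2\delta\ell$. □

The following estimate takes the place of a mixing inequality.

**PROPOSITION 3.** *Under Assumptions 1 and 2, for every $\varepsilon>0$ there is an integer $b\ge1$ such that*

$$I(V_\ell)\preceq I(V_\ell\mid\mathscr G_{b\ell+1})+(c+\varepsilon)\ell.\tag{7}$$

PROOF. Let $\delta=\varepsilon/7$, and take $\alpha$ and $A$ as in (6). By (i), there are $M$ and a finite $\mathscr G_{-M}$-measurable partition $\gamma'$ with $H(\alpha\mid\gamma')\le\delta/A$. By (ii), there is a finite $\mathscr G$-measurable partition $\gamma$ that refines $T^{-M}\gamma'$ and satisfies

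$$H(\gamma\mid\mathscr G_1)\ge h-\delta/A.$$

Put $b=2A$, $k=b\ell$, $W=\gamma_{-k}^k$ and $\mathscr H=\mathscr G_{k+1}$. For large $\ell$, $W$ refines $(\gamma')_{-A\ell}^{A\ell}$. Lemmas 1(a) and 3 therefore give

$$I(V_\ell\mid W)\preceq(c+3\delta)\ell.\tag{8}$$

Lemma 1(a) and the Shannon–McMillan–Breiman theorem, applied to $T$ and $T^{-1}$, give

$$I(W)\preceq I(\gamma_0^k)+I(\gamma_{-k}^{-1})\preceq2kh.\tag{9}$$

Next let $S=\sum_{|i|\le k}I(T^{-i}\gamma\mid\mathscr G_{i+1})$. By the ergodic theorem, $S=2kH(\gamma\mid\mathscr G_1)+o(\ell)$. By the chain rule,

$$2^{S-I(W\mid\mathscr H)}=\prod_{|i|\le k}2^{\,I(T^{-i}\gamma\mid\mathscr G_{i+1})-I(T^{-i}\gamma\mid\gamma_{i+1}^k,\mathscr H)}.$$

The $i$th factor is $\mathscr G_i$-measurable. Its conditional mean given $\mathscr G_{i+1}$ is at most 1, because $\gamma_{i+1}^k$ and $\mathscr H$ are contained in $\mathscr G_{i+1}$. Hence the product has mean at most 1, and $S\preceq I(W\mid\mathscr H)$ as in Lemma 1. With (9), this yields

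$$I(W)\preceq I(W\mid\mathscr H)+4\delta\ell.\tag{10}$$

Now (8), (10), the chain rule and Lemma 1(a) give

$$\begin{aligned}I(V_\ell)+I(W\mid V_\ell)&=I(W)+I(V_\ell\mid W)\\&\preceq I(W\mid\mathscr H)+(c+7\delta)\ell\\&\le I(V_\ell\mid\mathscr H)+I(W\mid V_\ell,\mathscr H)+(c+7\delta)\ell\\&\preceq I(V_\ell\mid\mathscr H)+I(W\mid V_\ell)+(c+7\delta)\ell.\end{aligned}$$

All terms are almost surely finite, so $I(W\mid V_\ell)$ may be cancelled. □

An early return would allow the future to locate $X_0$ better than (7) permits.

**PROPOSITION 4.** *Under Assumptions 1 and 2, the following holds for every $\varepsilon>0$. Almost surely, for all large $\ell$, there is no integer $j$ with*

$$2^{\varepsilon\ell}\le j\le2^{-(c+\varepsilon)\ell}/p_\ell\qquad\text{and}\qquad|X_j-X_0|\le2\cdot2^{-\ell}.\tag{11}$$

PROOF. Take $b$ from Proposition 3, with $\varepsilon/2$ in place of $\varepsilon$. For a dyadic cube $Q$ of side $2^{-\ell}$, put

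$$q_\ell(Q)=\frac1{C\ell^2}\sum_{b\ell<k\le2b\ell}\ \sum_{k<j\le2^{(d+1)\ell}}\frac1j\,\mathbf 1\big\{\operatorname{dist}(Z_{j-k}\circ T^k,Q)\le3\cdot2^{-\ell}\big\}.$$

This is $\mathscr G_{b\ell+1}$-measurable. It is a subprobability if $C$ is large enough in terms of $b$ and $d$.

By (iii), there are $\kappa>0$ and $j_0$ such that

$$E=\{|X_j-Z_j|\le2^{-\kappa j}\text{ for all }j\ge j_0\}$$

has positive measure. By the ergodic theorem, for almost every $\omega$ and all large $\ell$, some $k\in(b\ell,2b\ell]$ has $T^k\omega\in E$.

Suppose that $\ell$ is large and that $j$ satisfies (11). Then $j\le2^{(d+1)\ell}$, since $I(V_\ell)\preceq d\ell$. For the above $k$,

$$|X_j-Z_{j-k}\circ T^k|\le2^{-\kappa(j-k)}\le2^{-\ell}.$$

Hence $q_\ell(V_\ell)\ge1/(C\ell^2j)$, and Lemma 1 gives

$$I(V_\ell\mid\mathscr G_{b\ell+1})\le\log j+O(\log\ell)\le I(V_\ell)-(c+\varepsilon)\ell+O(\log\ell).$$

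By the choice of $b$, this happens for only finitely many $\ell$. □

The next lemma converts statements about returns into statements about counts. It uses only the invariance of $\mu$.

**LEMMA 4.** *Let $E\in\mathscr F$ and $\lambda>0$.*

(a) *The set of $\omega\in E$ such that $\#\{0\le j<n:T^j\omega\in E\}<\lambda n$ for some $n\ge1$ has measure at most $\lambda$.*

(b) *Let $1\le v\le u$ be integers. Let $F$ be the set of $\omega\in E$ such that $T^j\omega\notin E$ for $v\le j<u$, and $\#\{|j|<n:T^j\omega\in E\}>\lambda n$ for some $n\ge u$. Then*

$$\mu(F)\le\frac{8v}{\lambda u}\,\mu(E).$$

PROOF. By the maximal ergodic theorem, $\lambda-\mathbf 1_E$ has nonnegative integral over the set where one of its ergodic sums is positive. This gives (a).

For (b), note that at most $v$ of the points $\omega,\dots,T^{u-1}\omega$ lie in $F$. If any does, then for some $n$ the orbit of $\omega$ visits $E$ more than $\lambda n$ times during $(-2n,2n)$. Some forward or backward ergodic average of $\mathbf 1_E$ at $\omega$ then exceeds $\lambda/4$. By the maximal inequality, this event has measure at most $8\mu(E)/\lambda$. Integrating the number of points in $F$ gives $u\mu(F)\le8v\mu(E)/\lambda$. □

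The last preliminary is a familiar estimate of Pesin theory, in the form needed below.

**LEMMA 5.** *For each smooth system there is $\rho\in(0,1]$ with the following property. Let $\omega$ lie in the set of Proposition 1, and let $\omega'\in\Omega$. Put $v_j=\omega_j'-\omega_j$ and $K_j=K(T^j\omega)$. If*

$$|v_j|\le\rho K_j^{-1/\beta}\tag{12}$$

*for $|j|\le k$, then*

$$|v_0|\le4e^{-\chi k/2}+2K(\omega)|P^0_\omega v_0|.\tag{13}$$

PROOF. Write $v_{j+1}=Df(\omega_j)v_j+e_j$, where $|e_j|\le C|v_j|^{1+\beta}$. By (12),

$$K_j|v_j|\le1,\qquad K_{j+1}|e_j|\le C\rho^\beta|v_j|.$$

Solve the recursion forward from $-k$ for the $P^-$ component, backward from $k$ for the $P^+$ component, and outward from 0 for the $P^0$ component. By (5),

$$\begin{aligned}|v_j|\le{}&2e^{-\chi(k-|j|)}+K_0e^{\chi|j|/4}|P^0_\omega v_0|\\&+C\rho^\beta\Big(\sum_{|i|\le k}e^{-\chi|i-j|}|v_i|+\sum_{i\text{ between }0\text{ and }j}e^{\chi|i-j|/4}|v_i|\Big).\end{aligned}$$

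Let $S=\max_{|j|\le k}e^{-\chi|j|/2}|v_j|$. Each sum is at most $Ce^{\chi|j|/2}S$. Therefore

$$S\le2e^{-\chi k/2}+K_0|P^0_\omega v_0|+C\rho^\beta S.$$

It remains to choose $\rho$ with $C\rho^\beta\le1/2$. □

## 4. The main results

For a finite interval $J$ of integers, let

$$N(J,r)=\#\{j\in J:\ |X_j-X_0|\le r\}.$$

**THEOREM 1.** *Suppose that Assumptions 1 and 2 hold. For almost every $\omega$ and every $\varepsilon>0$ there is $r_0>0$ such that*

$$r^{\varepsilon}\big(1+|J|\,\pi(B_r(X_0))\big)\le N(J,r)\le r^{-\varepsilon}\big(1+r^{-c}|J|\,\pi(B_r(X_0))\big)\tag{14}$$

*for all $r<r_0$ and all intervals $J$ containing 0.*

PROOF. For each dyadic cube $Q$ of side $2^{-\ell}$ with $\pi(Q)>0$, apply Lemma 4(a) to $T$ and $T^{-1}$, with $E=\{X_0\in Q\}$ and $\lambda=\pi(Q)/\ell^2$. The exceptional sets have total measure at most $2/\ell^2$. The interval $J$ contains an interval with endpoint 0 and at least $|J|/2$ elements. Hence, almost surely for large $\ell$, and for all $J$,

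$$N(J,2^{-\ell})\ge\max\{1,\ |J|p_\ell/(2\ell^2)\}.\tag{15}$$

For the upper bound, apply Lemma 4(b) with $E_Q=\{\operatorname{dist}(X_0,Q)\le2^{-\ell}\}$ and

$$v=\lceil2^{\varepsilon\ell}\rceil,\qquad u=\max\big\{v,\ \lceil2^{-(c+\varepsilon)\ell}/\pi(Q)\rceil\big\},\qquad\lambda=\ell^2v/u.$$

Call the resulting set $F_Q$. The sets $E_Q$ have bounded overlap, so $\sum_Q\mu(F_Q)\le C/\ell^2$. Thus, for almost every $\omega$ and all large $\ell$, $\omega$ lies in no $F_Q$.

Take $Q=V_\ell(\omega)$. By Proposition 4, $T^j\omega\notin E_Q$ for $v\le j<u$. Since $\omega\notin F_Q$, the orbit visits $E_Q$ at most $\lambda n$ times during $(-n,n)$, for every $n\ge u$. The choice $n=\max\{u,|J|\}$ gives

$$N(J,2^{-\ell})\le\ell^2v\,(1+|J|/u)\le2\ell^22^{\varepsilon\ell}\big(1+2^{(c+\varepsilon)\ell}|J|p_\ell\big).\tag{16}$$

The count $N(J,r)$ is monotone in $r$, and $\varepsilon$ is arbitrary. Hence (15), (16) and Lemma 2 give (14). □

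The next theorem describes the whole log–log plot. Put

$$t(n,r)=\frac{\log n}{\log(1/r)}.$$

**THEOREM 2.** *Suppose that Assumptions 1 and 2 hold and that $\sigma$ exists. For almost every $\omega$ and every $\varepsilon>0$ there are $n_0$ and $r_0$ such that, for all $n\ge n_0$ and $r<r_0$,*

$$\min\{\sigma-c,\ t(n,r)\}-\varepsilon\le\frac{\log G_n(r)}{\log r}\le\min\{\sigma,\ t(n,r)\}+\varepsilon.\tag{17}$$

PROOF. Choose a constant $r_0$ and a set $\Gamma$ of measure greater than $1-\varepsilon$ such that, on $\Gamma$ and for $r<r_0$, both (14) and

$$r^{\sigma+\varepsilon}\le\pi(B_r(X_0))\le r^{\sigma-\varepsilon}$$

hold. By the ergodic theorem, for large $n$, all but $\varepsilon n$ of the indices $i<n$ have $T^i\omega\in\Gamma$. How large $n$ must be does not depend on $r$.

For these indices, apply (14) at $T^i\omega$ with $J=[-i,n-i)$. Since $1/n=r^t$, where $t=t(n,r)$,

$$r^{2\varepsilon}(r^t+r^\sigma)\le p_{n,i}(r)\le r^{-2\varepsilon}(r^t+r^{\sigma-c}).\tag{18}$$

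For the other indices, divide the range of $X$ into at most $Cr^{-d}$ cubes of side $r$. Summing cube by cube gives

$$\frac1n\sum_{i<n}\frac1{p_{n,i}(r)}\le Cr^{-d}.\tag{19}$$

Also, $0\le\log(1/p)\le d\log(1/r)+r^d/p$ for $0<p\le1$. The other indices therefore contribute between 0 and $\varepsilon d\log(1/r)+C$ to $-\log G_n(r)$.

Together with (18), this proves (17) for small $r$, with a constant multiple of $\varepsilon$ in place of $\varepsilon$. □

Now fix $0<s<1$. Following Cutler [7] and Serinko [24] in the choice of radii, let $\hat\sigma_{n,m}$ be the slope of the least squares line through

$$(\log s^k,\ \log G_n(s^k)),\qquad m<k\le2m.$$

**COROLLARY 1.** *Suppose that Assumptions 1 and 2 hold with $c=0$ and that $\sigma$ exists. Almost surely, for every sequence $m_n\to\infty$,*

$$\hat\sigma_{n,m_n}\to\sigma\quad\text{if and only if}\quad\liminf_{n\to\infty}t(n,s^{2m_n})\ge\sigma.\tag{20}$$

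*In particular, fix $0<\theta<1$, and let $m_n$ be the largest $m\le\log n$ with $G_n(s^{2m})\ge n^{-\theta}$. Then $\hat\sigma_{n,m_n}\to\sigma$ almost surely.*

PROOF. Put $t_n=t(n,s^{2m_n})$. Dividing both coordinates by $m_n\log s$ does not change the slope. By Theorem 2, the points become

$$\big(x,\ \min\{\sigma x,2t_n\}+o(1)\big),\qquad x=k/m_n\in(1,2],$$

with errors uniform in $k$. The variance of the abscissas tends to $1/12$, so the errors change the slope by $o(1)$.

If $\liminf t_n\ge\sigma$, the slope tends to $\sigma$. Suppose instead that $t_n\to t<\sigma$ along a subsequence. Along it, the slope tends to

$$\sigma-12\operatorname{Cov}\big(x,(\sigma x-2t)^+\big),$$

where $x$ is uniform on $[1,2]$. The covariance is positive, because $(\sigma x-2t)^+$ is nondecreasing and nonconstant there. This proves (20).

For the last assertion, (19) gives $G_n(r)\ge r^d/C$. Hence $m_n$ is defined for large $n$ and tends to infinity. Its definition and Theorem 2 give $\min\{\sigma,t_n\}\le\theta t_n+o(1)$. Since $m_n\le\log n$, the numbers $t_n$ are bounded away from zero. Therefore $t_n>\sigma$ for large $n$. □

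It is shown next that smooth systems satisfy the assumptions.

**THEOREM 3.** *Let $X=g(\omega_0)$ be a measurement of a smooth system.*

(a) *If there is no zero exponent and $g$ is Hölder continuous, then Assumptions 1 and 2 hold with $c=0$.*

(b) *If $f$ is a $C^2$ diffeomorphism of a compact manifold and $g$ is Lipschitz, then they hold with $c$ equal to the number of zero exponents.*

PROOF. *The partition.* The construction is that of Mañé [15]. Let $L\ge1$ be a Lipschitz constant of $f$ on $\Lambda$. Choose $K_*$ so that $R=\{K\le K_*\}$ has positive measure. Let $R_n\subset R$ be the set with first return time $n$. Cut $R_n$ into at most $C^n$ pieces, on each of which $\omega_0$ varies by at most

$$\rho\,(2^nK_*)^{-1/\beta}L^{-n}.$$

These pieces and $\Omega\setminus R$ form a partition $\alpha$. Its entropy is finite, because $\sum_nn\mu(R_n)=1$ by Kac's formula.

Suppose that $\omega$ and $\omega'$ have the same name on $[a,b]$ and that $T^a\omega\in R$. Then (12) holds for $a\le j\le b$. Indeed, let $i\le j$ be the last visit to $R$, with return time $n>j-i$. Then $|v_j|\le L^n|v_i|$ and $K_j\le2^nK_*$.

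*Assumption 2.* Let $k=A\ell$, where $A$ is a large integer. Let $w$ be a name on $[-2k,2k]$ that shows a visit to $R$ during $[-2k,-k]$. Let $S(w)$ be the set of points with name $w$ and $K\le\ell$. Almost every point lies in such a set for all large $\ell$, and (13) applies to any two points of $S(w)$.

If there is no zero exponent, then $\omega_0$ varies by at most $4e^{-\chi A\ell/2}$ on $S(w)$. For Hölder $g$ and large $A$, $V_\ell$ takes a bounded number of values there. Lemma 1(b) gives Assumption 2 with $c=0$.

In case (b), note that $\|P^0\|\le\ell$ on $S(w)$. Split $S(w)$ into at most $(C\ell^2)^{D^2}$ classes, on each of which $P^0$ varies by at most $1/(4\ell)$. Let $P_*$ be one of the projections in a class. For two points of that class, (13) gives

$$|v_0|\le8e^{-\chi k/2}+4\ell|P_*v_0|.$$

The set $P_*\Lambda$ lies in a $c$-dimensional ball of radius $C\ell$. Cut it into at most $(C\ell^22^\ell)^c$ pieces of diameter $2^{-\ell}/(8\ell)$. For large $A$, this splits the class into sets on which $\omega_0$ varies by at most $2^{-\ell}$. Thus $V_\ell$ takes at most $C\ell^C2^{c\ell}$ values on $S(w)$, and Lemma 1(b) applies again.

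*Assumption 1.* In case (a), (13) shows that two-sided names separate the points of a set of full measure. Hence $\alpha$ is a generator, and $\mathscr G=\alpha_0^\infty$ satisfies (i) and (ii). Suppose that two points have the same forward name, with first visit to $R$ at time $a$. Lemma 5, centered at $j$, gives $|v_j|\le4e^{-\chi(j-a)/2}$ for $j\ge a$.

In case (b), $h$ is finite by Ruelle's inequality. Let $\mathscr G$ be generated by the partition of Proposition 2, so that (i) and (ii) hold.

In both cases, the orbits of points in one atom of $\mathscr G$ approach each other exponentially fast. Let $\psi$ be a $\mathscr G$-measurable selection of one point from almost every atom. Then $Z_j=X_j\circ\psi$ satisfies (iii). □

**COROLLARY 2.** *Let $\mu$ be an ergodic hyperbolic measure of a $C^{1+\beta}$ diffeomorphism $f$ of a compact manifold, and let $X_j=f^jx$. Then $\sigma$ exists, and (3), (4) and the conclusions of Corollary 1 hold. Moreover, the return time $\tau_r(x)=\min\{j\ge1:|f^jx-x|\le r\}$ satisfies*

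$$\lim_{r\to0}\frac{\log\tau_r(x)}{\log(1/r)}=\sigma\qquad\text{for }\mu\text{-almost every }x.\tag{21}$$

PROOF. The existence of $\sigma$ under these hypotheses is the theorem of Barreira, Pesin and Schmeling [3]. By Theorem 3(a), only (21) remains to be proved.

If $J=[0,r^{-\sigma-3\varepsilon}]$, the lower bound in (14) exceeds 1 for small $r$. Hence the upper limit in (21) is at most $\sigma$. This settles the case $\sigma=0$.

Let $\sigma>0$. Then $h>0$, since otherwise (8) and (9) would give $I(V_\ell)\preceq3\delta\ell$ for every $\delta$.

Very short returns are excluded as in [22]. Take the partition $\gamma$ cut out by a fine grid, so that $h(f,\gamma)>0$. For almost every translate of the grid, the measures of the $j^{-2}$-neighborhoods of its hyperplanes are summable in $j$. Almost surely, $f^jx$ then stays at distance at least $\kappa(x)(j+1)^{-2}$ from these hyperplanes, where $\kappa(x)>0$. Consequently, for large $k$, every point of $\Lambda$ within $(2L)^{-k}$ of $x$ has the same $\gamma$-name as $x$ on $[0,k)$.

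By the Ornstein–Weiss theorem ([17]; see [26], Theorem II.5.1), that name first recurs at time $2^{k(h(f,\gamma)+o(1))}$ almost surely. Hence $\tau_r\ge r^{-\varepsilon_0}$ for some $\varepsilon_0>0$ and all small $r$. Proposition 4, with any $\varepsilon<\varepsilon_0$, now gives $\tau_{2^{-\ell}}>2^{-\varepsilon\ell}/p_\ell$ for large $\ell$. Lemma 2 and the monotonicity of $\tau_r$ give (21). □

A sampled flow has a zero exponent along its orbits. Some sampling steps do lose this direction, as when a periodic orbit is sampled at a rational multiple of its period. Almost all steps do not.

**THEOREM 4.** *Let $\phi$ be the flow of a $C^2$ vector field on a compact manifold. Let $\mu$ be ergodic for $\phi$, not a point mass, and have exactly one zero exponent. For Lebesgue almost every $\tau>0$, the sequence $X_j=\phi_{j\tau}x$ satisfies the conclusion of Theorem 1 with $c=0$. If $\sigma$ exists, it also satisfies those of Theorem 2 and Corollary 1 with $c=0$.*

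PROOF. The equilibria have measure zero, and $\phi_a$ is ergodic for all but countably many $a$ [19].

*A transversal measurement.* Near any regular point there is a bi-Lipschitz flow box $\Psi$, defined on $\Delta'\times(-3a,3a)$, in which $\phi_z\Psi(y,z')=\Psi(y,z'+z)$. Here $\Delta'$ is an open ball, and $a$ is chosen so that $T=\phi_a$ is ergodic. In these coordinates, $\mu$ is the product of a finite measure $\lambda$ and Lebesgue measure.

Let $\Delta$ be a smaller concentric ball, and put $U=\Psi(\Delta\times(-a,a))$. For almost every radius of $\Delta$,

$$\sum_j\mu\{\operatorname{dist}(\cdot,\partial U)\le j^{-2}\}<\infty.\tag{22}$$

Countably many such sets $U$ cover the regular points. Fix one of them. Put $Y=y$ at $\Psi(y,z)\in U$. Off $U$, let $Y$ be a constant $y_*$ outside the closure of $\Delta'$.

The measurement $Y$ satisfies Assumption 1 for $T$. Indeed, take $\mathscr G$ and $\psi$ from Theorem 3(b). By (22), almost surely for large $j$, the points $T^jx$ and $T^j\psi(x)$ are both in $U$ or both outside it. Since $Y$ is Lipschitz on $U$, one may take $Z_j=Y(T^j\psi(x))$.

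*The measurement $Y$ satisfies Assumption 2 with $c=0$.* Fix $\delta>0$, and apply Theorem 3(b) and Lemma 3 to the state $x$. This gives a finite $\alpha$ and an $A$ such that, almost surely for large $\ell$, the cube of $x$ belongs to a list $\Pi(w)$ of at most $2^{(1+\delta)\ell}$ cubes. Here $w$ is the name of $x$ on $[-A\ell,A\ell]$, and the list consists of the cubes of conditional probability at least $2^{-(1+\delta)\ell}$.

Choose $\eta>0$ so that, for large $\ell$, at most $2^{\delta\ell}$ words differ from $w$ in a fraction at most $\eta$ of their places. Let $\Pi^*(w)$ be the union of the lists of these words. Choose $0<z_0<a$ so that, for $0\le z\le z_0$, the points $x$ and $\phi_zx$ lie in different atoms of $\alpha$ with probability less than $\eta$.

For each such $z$, the ergodic theorem shows that, almost surely, the cube of $\phi_zx$ belongs to $\Pi^*(w)$ for large $\ell$. By Fubini's theorem, for almost every $x$ and all large $\ell$, this holds for a set of $z\in[0,z_0]$ of measure at least $z_0/2$.

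To each dyadic cube $Q'$ of side $2^{-\ell}$ in the transversal, associate the tube $\Psi((Q'\cap\Delta)\times(-2a,2a))$. If $x\in U$, the tube containing $x$ meets at least $z_02^\ell/C$ cubes of $\Pi^*(w)$. Each cube meets a bounded number of tubes, and $\Pi^*(w)$ has at most $2^{(1+2\delta)\ell}$ cubes. Hence at most $Cz_0^{-1}2^{2\delta\ell}$ tubes have this property. Their bases, together with the cube of $y_*$, form a list for the cube of $Y$. Lemma 1(b) proves the claim.

*Time spent in a ball.* Let $x=\Psi(y,z)\in U$ be typical, and let $r$ be small. Each crossing of $U$ that meets $B_r(x)$ spends time at most $Cr$ in that ball. The crossing contains a time $ia$, with $i$ an integer, at which $|Y(T^ix)-y|\le Cr$. By the product structure and Lemma 2,

$$\lambda(B_{Cr}(y))\le r^{-1-\varepsilon}\mu(B_r(x)).$$

Theorem 1, applied to $Y$, therefore gives, for small $r$ and all $u>0$,

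$$\operatorname{Leb}\{0\le z\le u:\ \phi_zx\in B_r(x)\}\le r^{-3\varepsilon}\big(r+u\,\mu(B_r(x))\big).\tag{23}$$

*Sampling.* Fix $\tau_0>0$ and $0<\varepsilon<1/4$. Put $r=2\cdot2^{-\ell}$ and $n=2^{-4\varepsilon\ell}/p_\ell$, where $p_\ell$ refers to the state $x$. Consider the set of $\tau\in[\tau_0,2\tau_0]$ such that $\phi_{j\tau}x\in B_r(x)$ for some $1\le j\le n$. Its measure is at most

$$\sum_{j\le n}\frac1j\operatorname{Leb}\{z\in[j\tau_0,2j\tau_0]:\phi_zx\in B_r(x)\}\le2\operatorname{Leb}\{0\le z\le2n\tau_0:\phi_zx\in B_r(x)\}.$$

By (23) and Lemma 2, this is at most $2^{-\varepsilon\ell+o(\ell)}$, which is summable.

Apply the Borel–Cantelli lemma in $\tau$ and then Fubini's theorem, with $\varepsilon$ and $\tau_0$ rational. For almost every $\tau$, the conclusion of Proposition 4 holds for $\phi_\tau$ with $c=0$. The proofs of Theorems 1 and 2 and Corollary 1 used Assumptions 1 and 2 only through that conclusion. □

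Return to a $C^2$ diffeomorphism with $c$ zero exponents, and suppose that $\sigma$ exists. With $r_n=n^{-1/d}$, Theorems 2 and 3 give

$$\limsup_{n\to\infty}\Big|\frac{\log G_n(r_n)}{\log r_n}+\frac c2-\sigma\Big|\le\frac c2\quad\text{a.s.}\tag{24}$$

The last theorem shows that $c/2$ cannot be reduced. Rotations serve a similar purpose in the work of Gutman and Hochman [11].

**THEOREM 5.** *Let $c\ge1$ and $d\ge2c+5$. There are no Borel functions $S_n:(\mathbb R^d)^n\to\mathbb R$ such that*

$$\mu\{|S_n(x,fx,\dots,f^{n-1}x)-\sigma|<c/2\}\to1$$

*for every $C^\infty$ diffeomorphism $f$ of a compact submanifold of $\mathbb R^d$ and every ergodic $\mu$ that has exactly $c$ zero exponents and for which $\sigma$ exists.*

PROOF. On $\mathbb T^2\times\mathbb T^c$, let $f_\theta$ be the product of a fixed hyperbolic automorphism and translation by $\theta$. It has exactly $c$ zero exponents. If the translation is minimal, Haar measure is ergodic and has dimension $2+c$. If the translation has finite order, Haar measure is a mixture of ergodic measures of dimension 2.

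Let $g:\mathbb T^{2+c}\to\mathbb R^d$ be random. Its coordinates are independent Fourier series whose sine and cosine coefficients at frequency $k$ are independent centered Gaussian variables of variance $e^{-|k|}$. Then $g$ is almost surely smooth.

It is also almost surely an embedding. The first harmonics embed the torus, and $d>2(2+c)$. By Whitney's argument (see [21]), adding almost any linear image of that embedding to a fixed smooth map gives an embedding.

At any $n$ distinct points, the values of $g$ have a nondegenerate Gaussian law. This law depends continuously on the points in total variation.

Let $z$ be uniform on the torus and independent of $g$. Its orbit under $f_\theta$ almost surely consists of distinct points. By dominated convergence,

$$u_n(\theta)=\Pr\{S_n(g(z),\dots,g(f_\theta^{n-1}z))\ge2+c/2\}$$

is continuous in $\theta$.

Suppose that the $S_n$ have the stated property, and apply it to $g\circ f_\theta\circ g^{-1}$. Then $u_n(\theta)\to0$ for translations of finite order, and $u_n(\theta)\to1$ for minimal ones. The first statement shows that

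$$\{\theta:\ u_n(\theta)<1/2\text{ for infinitely many }n\}$$

is a dense $G_\delta$. The minimal translations also form a dense $G_\delta$. By Baire's theorem the two sets meet, which contradicts the second statement. □

## 5. Examples

**EXAMPLE 1** (The Cantor map and other expanding maps). Let $f$ be an interval map that is uniformly expanding on each of finitely many subintervals. Let $\alpha$ be the partition into these subintervals, and let $\mu$ be any ergodic measure. Cylinders shrink exponentially. Hence Assumptions 1 and 2 hold with $c=0$, $\mathscr G=\alpha_0^\infty$ and $Z_j=X_j$.

For $3x\bmod1$ with the Cantor distribution, $\sigma=\nu=\log2/\log3$. Corollary 1 gives almost sure consistency with smallest radius $n^{-1/\nu}$. This is about the square of the smallest radius allowed in [24] for the arithmetic mean.

**EXAMPLE 2** (The logistic family). Theorem 3(a) applies to $ax(1-x)$ on $[0,1]$, for every $0<a\le4$ and every ergodic measure with nonzero exponent. No condition on the critical orbit is needed. If such a measure is absolutely continuous, then $\sigma=1$ by Lebesgue's differentiation theorem. This includes the arcsine law at $a=4$, for which also $\nu=1$.

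**EXAMPLE 3** (Delay coordinates). Let $f$ be a $C^{1+\beta}$ diffeomorphism of a compact manifold with an ergodic hyperbolic measure. On a surface, every ergodic measure of positive entropy qualifies, by Ruelle's inequality for $f$ and $f^{-1}$. For a Hölder scalar measurement $g_0$, put

$$g=(g_0,\ g_0\circ f,\ \dots,\ g_0\circ f^{d-1}).$$

Then (3) holds for the delay vectors, whether or not $g$ is injective. If $g$ is bi-Lipschitz on the support, the estimator of Corollary 1 recovers the dimension of the invariant measure from the scalar series.

**EXAMPLE 4** (Flows in three dimensions). For a $C^2$ vector field on a compact three-dimensional manifold, every ergodic measure of positive entropy has exactly one zero exponent. Theorem 4 therefore applies. After the vector field is cut off outside a large ball, this covers every compactly supported ergodic measure of positive entropy for the Lorenz and Rössler equations, at all parameter values.

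## REFERENCES

[1] ALGOET, P. H. and COVER, T. M. (1988). A sandwich proof of the Shannon–McMillan–Breiman theorem. *Ann. Probab.* **16** 899–909.

[2] BAKER, S. and TODD, M. (2026). Pair correlation statistics for dynamical systems. arXiv:2606.17880.

[3] BARREIRA, L., PESIN, YA. and SCHMELING, J. (1999). Dimension and product structure of hyperbolic measures. *Ann. of Math.* **149** 755–783.

[4] BARREIRA, L. and SAUSSOL, B. (2001). Hausdorff dimension of measures via Poincaré recurrence. *Comm. Math. Phys.* **219** 443–463.

[5] BOSHERNITZAN, M. (1993). Quantitative recurrence results. *Invent. Math.* **113** 617–631.

[6] CHOLAQUIDIS, A., CUEVAS, A. and PATEIRO-LÓPEZ, B. (2024). On consistent estimation of dimension values. arXiv:2412.13898.

[7] CUTLER, C. D. (1991). Some results on the behavior and estimation of the fractal dimensions of distributions on attractors. *J. Statist. Phys.* **62** 651–708.

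[8] DRAGIČEVIĆ, D. and FROYLAND, G. (2018). Hölder continuity of Oseledets splittings for semi-invertible operator cocycles. *Ergodic Theory Dynam. Systems* **38** 961–981.

[9] FROYLAND, G., LLOYD, S. and QUAS, A. (2010). Coherent structures and isolated spectrum for Perron–Frobenius cocycles. *Ergodic Theory Dynam. Systems* **30** 729–756.

[10] GRASSBERGER, P. and PROCACCIA, I. (1983). Measuring the strangeness of strange attractors. *Phys. D* **9** 189–208.

[11] GUTMAN, Y. and HOCHMAN, M. (2008). On processes which cannot be distinguished by finite observation. *Israel J. Math.* **164** 265–284.

[12] KELLER, G. (1997). A new estimator for information dimension with standard errors and confidence intervals. *Stochastic Process. Appl.* **71** 187–206.

[13] KONTOYIANNIS, I. (1998). Asymptotic recurrence and waiting times for stationary processes. *J. Theoret. Probab.* **11** 795–811.

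[14] LEDRAPPIER, F. and YOUNG, L.-S. (1985). The metric entropy of diffeomorphisms. I. *Ann. of Math.* **122** 509–539.

[15] MAÑÉ, R. (1981). A proof of Pesin's formula. *Ergodic Theory Dynam. Systems* **1** 95–102.

[16] ORNSTEIN, D. S. and WEISS, B. (1990). How sampling reveals a process. *Ann. Probab.* **18** 905–930.

[17] ORNSTEIN, D. S. and WEISS, B. (1993). Entropy and data compression schemes. *IEEE Trans. Inform. Theory* **39** 78–83.

[18] PAWELZIK, K. and SCHUSTER, H. G. (1987). Generalized dimensions and entropies from a measured time series. *Phys. Rev. A* **35** 481–484.

[19] PUGH, C. and SHUB, M. (1971). Ergodic elements of ergodic actions. *Compositio Math.* **23** 115–122.

[20] ROUSSEAU, J. and SAUSSOL, B. (2010). Poincaré recurrence for observations. *Trans. Amer. Math. Soc.* **362** 5845–5859.

[21] SAUER, T., YORKE, J. A. and CASDAGLI, M. (1991). Embedology. *J. Statist. Phys.* **65** 579–616.

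[22] SAUSSOL, B. (2006). Recurrence rate in rapidly mixing dynamical systems. *Discrete Contin. Dyn. Syst.* **15** 259–267.

[23] SAUSSOL, B., TROUBETZKOY, S. and VAIENTI, S. (2002). Recurrence, dimensions, and Lyapunov exponents. *J. Statist. Phys.* **106** 623–634.

[24] SERINKO, R. J. (1994). A consistent approach to least squares estimation of correlation dimension in weak Bernoulli dynamical systems. *Ann. Appl. Probab.* **4** 1234–1254.

[25] SHIELDS, P. C. (1993). Waiting times: positive and negative results on the Wyner–Ziv problem. *J. Theoret. Probab.* **6** 499–519.

[26] SHIELDS, P. C. (1996). *The Ergodic Theory of Discrete Sample Paths*. Amer. Math. Soc., Providence, RI.

[27] ŚPIEWAK, A. (2026). On the convergence of the False Nearest Neighbours algorithm. arXiv:2611.18087.

[28] YOUNG, L.-S. (1982). Dimension, entropy and Lyapunov exponents. *Ergodic Theory Dynam. Systems* **2** 109–124.
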